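\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mH}{\mathcal{H}_K}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\est}{\phi^{\lambda,M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Learning interaction kernels with Gaussian processes:\\ an elementary proof of the convergence rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The interaction law of a particle system can be estimated from noisy trajectories by Gaussian process regression. Feng, Kulick, Ren and Tang showed that, for $M$ independent trajectories and a source condition of order $\gamma\in(0,\frac12]$, the posterior mean has error $O(M^{-\gamma/(2\gamma+2)})$ in the reproducing kernel Hilbert space norm, with high probability. We give a short, self-contained proof that uses no vector or operator concentration inequality. We cut the sample into $k$ blocks and observe that each block alone bounds the bias of the full estimator. The $k$-th moment of the bias is then at most a product of $k$ means, each controlled by a variance computation. The argument needs no coercivity condition, gives explicit constants, and reduces the confidence factor from $\log(8/\delta)$ to $\sqrt{\log(e/\delta)}$.
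\end{abstract}

\section{Introduction}

In many models of collective motion, the force between two agents depends on their distance through a single function $\phi$, the interaction kernel. For $N$ agents in $\R^d$ with joint state $\bX=(\bx_1,\dots,\bx_N)$, the first-order model is
\begin{equation}\label{ode}
\dot\bX=\f_\phi(\bX),\qquad
[\f_\phi(\bX)]_i=\frac1N\sum_{i'=1}^N\phi(|\bx_{i'}-\bx_i|)(\bx_{i'}-\bx_i).
\end{equation}
The values of $\phi$ are seen only through these sums, so recovering $\phi$ from trajectories is an inverse problem.

\citet{FKRT} place a Gaussian process (GP) prior on $\phi$ and study the posterior mean $\est$ obtained from $M$ trajectories, each observed at $L$ times. Their main theorem (Section 3.5 of their paper) reads as follows, in notation recalled below. Suppose that $\phi=B^\gamma g$ with $0<\gamma\le\frac12$, that a coercivity condition holds with constant $c_{\mH}$, and that $\lambda\asymp M^{-1/(2\gamma+2)}$. Then, with probability at least $1-\delta$,
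\begin{equation}\label{original}
\|\est-\phi\|_{\mH}\lesssim C\log\Big(\frac8\delta\Big)M^{-\frac{\gamma}{2\gamma+2}},
\qquad
C=\max\Big\{\frac{\kappa R^2\|\phi\|_\infty}{\sqrt{c_{\mH}}},\ \frac{2\kappa R\sigma}{\sqrt{LN}\,d},\ \|g\|_{\mH}\Big\},
\end{equation}
with an implied constant independent of $\phi,\kappa,R,c_{\mH},\sigma$. We prove this statement, in a somewhat stronger form, from first principles.

\subsection{Overview of the proposed proof}

The error consists of a Gaussian term and the bias $\lambda(B_M+\lambda)^{-1}\phi$, where $B_M$ is an average of $M$ independent positive operators with mean $B$. The Gaussian term is easy. The usual treatment of the bias shows that $B_M$ is close to $B$, in norm or on suitable vectors, outside an event of exponentially small probability.

We use positivity instead. Any block of trajectories contributes an operator dominated by $B_M$, and this gives a bound $Y$ on the bias that depends on that block only. With $k$ disjoint blocks we get independent bounds $Y_1,\dots,Y_k$ on the same quantity. Hence
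\[
\E\,\|\text{bias}\|^k\le \E[Y_1\cdots Y_k]=(\E Y_1)^k .
\]
Only the mean of $Y_1$ has to be estimated. Markov's inequality with $k\approx\log(1/\delta)$ finishes the proof.

\subsection{Literature review and what is new}

\paragraph{Existing proofs}
\citet{FKRT} split the sample error into three terms. Two are handled by a Bernstein inequality for Hilbert space valued variables, once in combination with coercivity. The third is handled by the Hanson--Wright inequality \citep{RV}. Their framework is extended to several species by \citet{FKT}.

The rate itself goes back to \citet{SZ}, who treated kernel ridge regression with bounded outputs. Their argument is the shortest earlier route that we know. Transferred to our setting, it starts from the identity
\[
(B_M+\lambda)(\est-\phi^\lambda)=(B_M-B)(\phi-\phi^\lambda)+\text{noise},
\qquad \phi^\lambda=(B+\lambda)^{-1}B\phi .
\]
It then bounds the summands on the right both almost surely and in mean square, and applies a Bennett inequality in Hilbert space. That inequality, a martingale result of \citet{Pinelis}, supplies the exponential tail, and it must be replaced or supplemented when the noise is Gaussian. The finer rates of \citet{BM} for statistical inverse problems also rest on concentration inequalities.

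The closest work in spirit is \citet{MR}, which analyzes ridge regression without matrix concentration by means of exchangeability, rank-one updates and operator convexity. It bounds the prediction error in expectation. Statement \eqref{original} asks for an exponential tail in a stronger norm.

\paragraph{Borrowed ideas}
The comparison with $\phi^\lambda$ and the spectral estimates in Lemma~\ref{lem:pop} are standard in Tikhonov regularization; see \citet{SZ}. Approximating a mean vector by a sample average through its variance is Maurey's empirical method \citep{Pisier}. A version that also tracks the size of the weights appears in \citet[Section 2.4]{Bach}. The use of about $\log(1/\delta)$ blocks to raise the confidence level comes from the median-of-means method \citep{NY}, applied to regression by \citet{HS}. In those works the blocks define a new estimator.

\paragraph{Novelty of the argument}
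\begin{itemize}\setlength\itemsep{0.1em}
\item Our blocks occur only in the proof, and the estimator is unchanged. This removes the Bernstein or Bennett inequality altogether. The tools that remain are the spectral theorem, the inequalities of Jensen, Minkowski and Markov, and the moments of a standard normal variable.
\item One computation covers every $M\ge1$, $\lambda>0$ and $\delta\in(0,1)$, with no case distinction and no coercivity assumption.
\end{itemize}

\subsection{Organization of the paper}
Section~\ref{sec:gp} describes the data and the estimator. Section~\ref{sec:error} contains the whole proof and the deduction of \eqref{original}. Appendix~\ref{app} shows that the implied constant in \eqref{original} has to depend on $d$.

\subsection{Notation and preliminaries}

\paragraph{Preliminaries on RKHSs}
Let $K$ be a continuous, symmetric, positive semidefinite kernel on $[0,R]^2$, and put $\kappa^2=\sup_rK(r,r)$. Its reproducing kernel Hilbert space (RKHS) $\mH$ is separable, and $\psi(r)=\ip{\psi}{K_r}_{\mH}$ for $K_r=K(r,\cdot)$. By Parseval's identity, every orthonormal basis $(u_p)$ of $\mH$ satisfies
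\begin{equation}\label{parseval}
\sum_p u_p(r)^2=K(r,r)\le\kappa^2 .
\end{equation}

\paragraph{Notation}
From now on $\|\cdot\|$ and $\ip\cdot\cdot$ are the norm and inner product of $\mH$, and $\|\cdot\|$ also denotes the operator norm. Euclidean norms are written $|\cdot|$. For self-adjoint operators, $U\le V$ means that $V-U$ is positive semidefinite. For a random element $\xi$ of $\mH$ or $\R$, we put $\|\xi\|_{L^k}=(\E\|\xi\|^k)^{1/k}$.

\section{The GP based estimator}\label{sec:gp}

\paragraph{Observation data regime}
We observe $M$ trajectories of \eqref{ode}, with i.i.d.\ initial conditions, at times $t_1<\dots<t_L$. The data are the states $\bX^{(m,l)}=\bX^{(m)}(t_l)$ and the noisy velocities
\[
\bV^{(m,l)}=\f_\phi(\bX^{(m,l)})+\boldsymbol\epsilon^{(m,l)} .
\]
The $\boldsymbol\epsilon^{(m,l)}$ are i.i.d.\ $\mathcal N(0,\sigma^2I_{dN})$ and independent of the trajectories.

\begin{assumption}\label{ass:basic}
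The function $\phi$ belongs to $\mH$, and the observed pairwise distances $r_{ii'}^{(m,l)}$ lie in $[0,R]$.\footnote{Larger distances may be allowed if the functions in $\mH$ are extended by zero. Such pairs then contribute nothing to any sum below.}
\end{assumption}

\paragraph{Operator representation}
Trajectory $m$ defines a linear map $T_m:\mH\to\R^{dNL}$ and a data vector $y_m$ by
\[
T_m\psi=\frac{1}{\sqrt{LN}}\big(\f_\psi(\bX^{(m,l)})\big)_{l=1}^L,
\qquad
y_m=\frac{1}{\sqrt{LN}}\big(\bV^{(m,l)}\big)_{l=1}^L .
\]
Stack these as $T\psi=(T_m\psi)_{m=1}^M$ and $y=(y_m)_{m=1}^M$. Then $y=T\phi+sz$, where $s=\sigma/\sqrt{LN}$ and $z$ is a standard Gaussian vector independent of $T$. Set
\[
S_m=T_m^*T_m,\qquad B_M=\frac1M\sum_{m=1}^MS_m=\frac1MT^*T,\qquad B=\E S_1 .
\]
The $S_m$ are i.i.d.\ positive operators, uniformly bounded by Lemma~\ref{lem:one} below. The operators $B$ and $B_M$ are those written $A^*A$ and $A_M^*A_M$ by \citet{FKRT}. For $\lambda>0$, their estimator is
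\begin{equation}\label{estimator}
\est=\operatorname*{arg\,min}_{\psi\in\mH}\Big\{\frac1M|T\psi-y|^2+\lambda\|\psi\|^2\Big\}
=\frac1M(B_M+\lambda)^{-1}T^*y .
\end{equation}
The error analysis uses only this formula. For completeness we recall its Bayesian meaning.

\begin{proposition}[\citealp{FKRT}]
If $\sigma>0$, then $\est$ is the posterior mean for the prior $\mathcal{GP}(0,\tau K)$ with $\tau=\sigma^2/(MNL\lambda)$, the observed states being treated as fixed inputs.
\end{proposition}

\begin{proof}
Under this prior, $y$ has covariance $\tau TT^*+s^2I=\tau(TT^*+M\lambda)$, and its covariance with $\phi(r)$ is $\tau TK_r$. Gaussian conditioning gives the posterior mean $T^*(TT^*+M\lambda)^{-1}y$. This equals $(T^*T+M\lambda)^{-1}T^*y=\est$.
\end{proof}

\section{Error analysis}\label{sec:error}

\subsection{Preliminaries}

The form of the particle system enters only through the next lemma.

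\begin{lemma}\label{lem:one}
For every $m$ and every $\psi\in\mH$,
\[
\ip{S_m\psi}{\psi}\le R^2\|\psi\|_\infty^2,\qquad
\Tr\,S_m\le\kappa^2R^2,\qquad
\|S_m\psi\|^2\le\kappa^2R^2\ip{S_m\psi}{\psi}.
\]
\end{lemma}

\begin{proof}
Jensen's inequality, applied to the average in \eqref{ode}, gives
\begin{equation}\label{jensen}
\ip{S_m\psi}{\psi}=|T_m\psi|^2\le\frac{1}{LN^2}\sum_{l,i,i'}\big(r_{ii'}^{(m,l)}\big)^2\,\psi\big(r_{ii'}^{(m,l)}\big)^2 .
\end{equation}
This proves the first bound. For the second, sum \eqref{jensen} over an orthonormal basis and use \eqref{parseval}. In particular $0\le S_m\le\kappa^2R^2$, so $S_m^2\le\kappa^2R^2S_m$, which is the third bound.
\end{proof}

\subsection{Finite sample analysis of errors}

\begin{assumption}[Source condition]\label{ass:source}
$\phi=B^\gamma g$ for some $g\in\mH$ and $\gamma\in(0,\frac12]$.
\end{assumption}

\paragraph{Decomposition of the reconstruction error}
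Substituting $y=T\phi+sz$ in \eqref{estimator} gives
\begin{equation}\label{decomp}
\est-\phi=-P\phi+\frac{s}{\lambda M}PT^*z,
\qquad P=\lambda(B_M+\lambda)^{-1},\qquad \|P\|\le1 .
\end{equation}
We bound the two terms using the quantities
\[
a=\lambda^\gamma\|g\|,\qquad
b=\frac{\kappa R^2\|\phi\|_\infty}{\lambda\sqrt M},\qquad
c=\frac{\kappa R\sigma}{\lambda\sqrt{MLN}} .
\]

\paragraph{Analysis of the bias $P\phi$}
We start with a deterministic estimate.

\begin{lemma}\label{lem:pop}
The function $h=(B+\lambda)^{-1}\phi$ satisfies
\[
\lambda^2\|h\|^2+\lambda\ip{Bh}{h}\le a^2
\qquad\text{and}\qquad
\kappa^2R^2\ip{Bh}{h}\le Mb^2 .
\]
\end{lemma}

\begin{proof}
Since $0<2\gamma\le1$, we have $\lambda^{1-2\gamma}t^{2\gamma}\le t+\lambda$ for $t\ge0$. By the spectral theorem,
\[
\lambda^2\|h\|^2+\lambda\ip{Bh}{h}=\lambda\ip{\phi}{h}
=\ip{\lambda B^{2\gamma}(B+\lambda)^{-1}g}{g}\le\lambda^{2\gamma}\|g\|^2 .
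\]
Likewise $B(B+\lambda)^{-2}\le\lambda^{-2}B$, so $\ip{Bh}{h}\le\lambda^{-2}\ip{B\phi}{\phi}\le\lambda^{-2}R^2\|\phi\|_\infty^2$ by Lemma~\ref{lem:one}.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:bias}
For every integer $k\ge1$, we have $\|P\phi\|_{L^k}\le\sqrt k\,(\frac32a+b)$.
\end{lemma}

\begin{proof}
Let $n=\lfloor M/k\rfloor$, which may be zero, and set
\[
D_j=\frac1{n+1}\sum_{(j-1)n<m\le jn}S_m,\qquad j=1,\dots,k .
\]
These operators are i.i.d. Since $\frac1{n+1}\le\frac kM$, they satisfy $0\le D_j\le kB_M$.

\emph{Each block bounds the bias.} As $\lambda^2t/(t+\lambda)^2\le\lambda/4$ for $t\ge0$,
\[
\|PD_j^{1/2}\|^2=\|PD_jP\|\le k\|PB_MP\|\le k\lambda/4 .
\]
Applying $P$ to $\phi=\lambda h+(B-D_j)h+D_jh$ therefore gives, for every $j$,
\begin{equation}\label{key}
\|P\phi\|\le Y_j:=\lambda\|h\|+\|(B-D_j)h\|+\tfrac12\sqrt{k\lambda\ip{D_jh}{h}} .
\end{equation}

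\emph{The mean of $Y_j$.} The vectors $S_mh$ are i.i.d.\ with mean $Bh$, so both $\|Bh\|^2$ and $\E\|S_1h-Bh\|^2$ are at most $\E\|S_1h\|^2$. Adding the squared mean and the variance of $(B-D_j)h$, and then using Lemmas~\ref{lem:one} and~\ref{lem:pop}, we get
\[
\E\|(B-D_j)h\|^2=\frac{\|Bh\|^2+n\,\E\|S_1h-Bh\|^2}{(n+1)^2}
\le\frac{\E\|S_1h\|^2}{n+1}\le\frac kM\kappa^2R^2\ip{Bh}{h}\le kb^2 .
\]
Since $\E D_j\le B$, Lemma~\ref{lem:pop} also gives $\lambda\,\E\ip{D_jh}{h}\le a^2$ and $\lambda\|h\|\le a$. By Jensen's inequality,
\[
\E Y_j\le a+\sqrt k\,b+\tfrac12\sqrt k\,a\le\sqrt k\,(\tfrac32a+b).
\]

Finally, the $Y_j$ are i.i.d., so \eqref{key} yields $\E\|P\phi\|^k\le\E[Y_1\cdots Y_k]=(\E Y_1)^k$.
\end{proof}

\paragraph{Analysis of the noise term}

\begin{lemma}\label{lem:noise}
For every integer $k\ge1$, we have $\|T^*z\|_{L^k}\le\kappa R\sqrt{kM}$.
\end{lemma}

\begin{proof}
Condition on $T$ and diagonalize the matrix $TT^*$. Then $\|T^*z\|^2=\sum_iv_i\zeta_i^2$, where the $\zeta_i$ are standard normal, $v_i\ge0$, and $\sum_iv_i=\sum_m\Tr\,S_m\le M\kappa^2R^2$. The arithmetic--geometric mean inequality gives $\E\zeta_i^{2k}=1\cdot3\cdots(2k-1)\le k^k$. By Minkowski's inequality,
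\[
\E\big[\|T^*z\|^{2k}\,\big|\,T\big]\le(kM\kappa^2R^2)^k .
\]
Take expectations and use $\|\cdot\|_{L^k}\le\|\cdot\|_{L^{2k}}$.
\end{proof}

\begin{theorem}[Convergence rate of the posterior mean]\label{main}
Let Assumptions~\ref{ass:basic} and~\ref{ass:source} hold. For all $M\ge1$, $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{general}
\|\est-\phi\|\le e\sqrt{\log\frac e\delta}\,
\Big(\frac32\lambda^\gamma\|g\|+\frac{\kappa R^2\|\phi\|_\infty}{\lambda\sqrt M}+\frac{\kappa R\sigma}{\lambda\sqrt{MLN}}\Big).
\end{equation}
In particular, if $\theta^{-1}\le\lambda M^{1/(2\gamma+2)}\le\theta$ for some $\theta\ge1$, then with the same probability
\begin{equation}\label{rate}
\|\est-\phi\|\le10\,\theta\,C_0\sqrt{\log\frac e\delta}\;M^{-\frac{\gamma}{2\gamma+2}},
\qquad
C_0=\max\Big\{\kappa R^2\|\phi\|_\infty,\ \frac{\kappa R\sigma}{\sqrt{LN}},\ \|g\|\Big\}.
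\end{equation}
\end{theorem}

\begin{proof}
Take $k=\lceil\log(1/\delta)\rceil$, so that $1\le k\le\log(e/\delta)$. By \eqref{decomp} and Lemmas~\ref{lem:bias} and~\ref{lem:noise},
\[
\|\est-\phi\|_{L^k}\le\sqrt k\,(\tfrac32a+b+c).
\]
By Markov's inequality for the $k$-th power, the error exceeds $e$ times this bound with probability at most $e^{-k}\le\delta$. This proves \eqref{general}. For $\lambda$ in the stated range, both $\lambda^\gamma$ and $1/(\lambda\sqrt M)$ are at most $\theta M^{-\gamma/(2\gamma+2)}$. Since $\frac72e<10$, \eqref{rate} follows.
\end{proof}

\subsection{Discussion on the coercivity constant and the original bound}

\begin{itemize}
\item \emph{Theorem~\ref{main} implies \eqref{original}.} Let $\rho$ be the law of $r_{ii'}^{(1,l)}$, averaged over $l$ and over pairs $i\ne i'$. The coercivity constant is the largest $c_{\mH}$ such that
\[
\ip{B\psi}{\psi}\ge c_{\mH}\int_0^R r^2\psi(r)^2\,d\rho(r)\qquad\text{for all }\psi\in\mH ,
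\]
and the coercivity condition says that it is positive. Taking expectations in \eqref{jensen} shows that $c_{\mH}\le1$. Hence $C_0\le\max\{1,d/2\}\,C$. Also $\sqrt{\log(e/\delta)}\le\log(8/\delta)$. So \eqref{original} holds with implied constant $10\,\theta\max\{1,d/2\}$, which does not depend on $\phi,\kappa,R,c_{\mH},\sigma$, nor on $\gamma,N,L,M,\delta$.

\item \emph{The factor of order $d$ is necessary.} The $1/d$ in the constant $C$ cannot be read as a gain that is uniform in the dimension. Appendix~\ref{app} shows that any implied constant for \eqref{original} grows at least linearly in $d$.

\item \emph{Second-order systems.} We used the dynamics only to know that the trajectories are i.i.d. The theorem therefore also applies to second-order systems with a known non-collective force, after that force is subtracted from the observations.
\end{itemize}

\section{Conclusion}

The high-probability rate for the posterior mean follows from a variance computation, because every block of the sample bounds the bias of the full estimator. Apart from the source condition and the Gaussian noise, the proof uses only that the $S_m$ are i.i.d.\ positive operators obeying Lemma~\ref{lem:one}. It thus applies to other linear inverse problems with bounded random measurements.

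\appendix

\section{The dependence on the dimension}\label{app}

Take $K\equiv1$, $R=1$, $N=2$, $\sigma>0$ and $\phi=0$. Then $\mH$ consists of the constant functions, $\kappa=1$, and the particles do not move. Place them at $\bx_1=0$ and $\bx_2=(r,0,\dots,0)$, with $r$ uniform on $[0,1]$. If $r_m$ is the distance in trajectory $m$, then $S_m$ is multiplication by $r_m^2/4$. Thus $c_{\mH}=\frac14$, $g=0$, and the constant in \eqref{original} is $C=\sqrt{2/L}\,\sigma/d$.

By \eqref{decomp}, given the $r_m$, the error is a centered normal variable with variance
\[
\frac{\sigma^2B_M}{2LM(B_M+\lambda)^2},\qquad B_M=\frac1{4M}\sum_{m=1}^Mr_m^2 .
\]
Its absolute value therefore has a positive median that does not depend on $d$. Fixing $M$, $\lambda$ and $\delta=\frac12$, we see that the implied constant in \eqref{original} is at least a positive multiple of $d$. The factor $1/d$ appears to come from the noise estimate in the appendix of \citet{FKRT}, where the covariance matrix is shifted by $\lambda dNML$, whereas their representer theorem has the shift $\lambda NML$.

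\end{document}
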